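# The Exact Approximation Threshold of Redundancy Allocation for Machine Learning Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the features of a linear model are kept in a noisy memory, a limited budget of repeated bits must be divided among them so that the prediction changes as little as possible. Mazooji, Sala, Van den Broeck, and Dolecek posed this problem and proved NP-hardness for a variant in which bits may be discarded, using a noiseless channel. We determine the approximability of the original problem. For every rational crossover probability $\epsilon\in(0,1/2)$, every constant factor above $1/\sqrt{1-\epsilon}$ is achievable in deterministic polynomial time, and every constant factor below it is NP-hard to achieve. We also show that the variant with discarded bits is NP-hard to approximate within a nearly exponential factor at every such noise level.**

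***Index Terms*—Channel Coding, Machine Learning, Approximation Algorithms, Hardness of Approximation.**

## I. Introduction

Errors in stored data do not all have the same effect on a learned model. A flipped bit may barely move a prediction, may ruin it, or may cancel another flip. A code that protects feature data should therefore be chosen with the model in mind.

Mazooji, Sala, Van den Broeck, and Dolecek [1] formalized this idea for linear regression. Each feature bit is repeated, passed through a binary symmetric channel (BSC) with crossover probability $\epsilon$, and decoded by majority. Their model $M_1$ asks for repetition lengths, with a prescribed total, that minimize the expected absolute change in the prediction.

They observed that $M_1$ appears intractable, and their main theorem is that a variant $\hat M_1$ is NP-hard. In this variant a bit may be left unstored. Their reduction starts from the partition problem, takes $\epsilon=0$, and uses a budget smaller than the number of bits. It does not apply to $M_1$, where zero noise makes the problem trivial and such a budget is infeasible. Seeing no convenient way to approximate $M_1$, they turned to a surrogate objective $M_2$.

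We prove that $M_1$ itself is strongly NP-hard on every fixed noisy channel, and that its approximation threshold is exactly

$$\rho=\frac1{\sqrt{1-\epsilon}}.$$

This is about $1.026$ for $\epsilon=0.05$ and $1.195$ for $\epsilon=0.3$. In contrast, $M_2$ can be off by a factor of order $\sqrt W$ on data with $W$ bits. We also extend the hardness of $\hat M_1$ to every fixed noisy channel, with a nearly exponential gap.

The constant has a simple explanation. A bit that fails with probability $p$ contributes variance proportional to $p(1-p)$. A linear program can work with the upper bound $p$, which loses a factor of at most $\rho$ in standard deviation. To recover this factor, an algorithm would have to concentrate the noise on a few bits whose biases cancel, and we show that finding such bits is hard.

### A. Related work

The closest work is [1]. Later papers studied replication together with learning of the regression model [2], and redundancy allocation for naive Bayes classifiers using a greedy method [3]. Richman and Mannor [4] considered continuous allocations of resources that reduce feature noise. We know of no earlier hardness proof or constant-factor guarantee for $M_1$.

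Our algorithm builds on several known ideas. Enumerating the heavy random variables and treating the rest by Poisson approximation follows Li and Yuan [5]. Searching over sparse random approximations of an unknown vector is Maurey's empirical method, used for example in mixture selection [6]. Our rounding is a form of pipage rounding [7] guided by a concave potential, as in [8].

On the hardness side, thresholds that come from comparing Bernoulli and Poisson variables are known for concave coverage problems [9]. Our reduction is also related in spirit to the hardness of discrepancy [10], and to reductions that express label cover constraints through real vectors [11].

Section II fixes notation and states the results we cite. Section III proves our theorems. Section IV gives extensions and open problems, and Section V concludes.

## II. Preliminaries

A data point $\mathbf x$ consists of unsigned or two's complement integers, with $W$ bits in total. The model predicts $\mathbf a^{\mathsf T}\mathbf x$, up to an intercept. We number the bits $1,\dots,W$. The prediction is linear in the bits, so flipping bit $i$ changes it by $w_is_i(\mathbf x)$. Here the *influence* $w_i\ge0$ does not depend on $\mathbf x$, and $s_i=s_i(\mathbf x)\in\{\pm1\}$.

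A bit stored $r$ times is decoded incorrectly with probability $f(r)$. For odd $r$,

$$f(r)=\sum_{k>r/2}\binom rk\epsilon^k(1-\epsilon)^{r-k},$$

and $f(r+1)=f(r)$ when ties are broken at random [1]. The function $f$ is nonincreasing, $f(1)=\epsilon$, and $\epsilon^r\le f(r)\le(4\epsilon(1-\epsilon))^{r/2}$.

For a vector $\mathbf p$ of probabilities, $Z_i(\mathbf p)$ denotes a Bernoulli variable with mean $p_i$. These variables are independent of each other and of $\mathbf x$. We write $G$ for an independent standard normal variable, so $\mathbb E|G|=\sqrt{2/\pi}$. We use four standard facts.

**Fact 1** (Goldstein [12, Theorem 1.1]) *Let $X_i$ be independent and centered, with total variance $\sigma^2>0$. For every real $u$,*

$$\Big|\,\mathbb E\big|u+\textstyle\sum_iX_i\big|-\mathbb E|u+\sigma G|\,\Big|\le\sigma^{-2}\sum_i\mathbb E|X_i|^3 .$$

*In particular, the left side is at most $\eta$ if all $|X_i|\le\eta$.*

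**Fact 2** *One can construct $k$ unbiased, 4-wise independent signs $\xi_i$ on a uniform sample space in time polynomial in $k$ [13]. For such signs, $X=\sum_ic_i\xi_i$ satisfies $\mathbb EX^4\le3\|\mathbf c\|_2^4$. By Hölder's inequality, $\mathbb E|X|\ge\|\mathbf c\|_2/\sqrt3$.*

**Fact 3** *If $X_i$ are independent and centered and $c_i\in[0,1]$, then $\mathbb E|\sum_ic_iX_i|\le\mathbb E|\sum_iX_i|$.*

For $c_i\in\{0,1\}$, Fact 3 is Jensen's inequality. The general case follows by convexity in $\mathbf c$.

A *label cover* instance is a bipartite multigraph with vertex set $V$, together with a map $\psi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell:V\to\Sigma$ satisfies $e=(u,v)$ if $\psi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

**Fact 4** (PCP theorem and parallel repetition [14]–[16]) *For every $\gamma>0$ there is a finite $\Sigma$ such that it is NP-hard to distinguish value $1$ from value at most $\gamma$ on biregular graphs.*

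Suppose the two sides are $V_1$ and $V_2$. Replace each vertex of $V_1$ by $t|V_2|$ copies, each vertex of $V_2$ by $t|V_1|$ copies, and each edge by a complete bipartite graph. This preserves the value, as one sees by choosing a random copy of each vertex. We may therefore assume that the graph is $d$-regular, and that $n=|V|$ is large and divisible by any given constant. Its edges then split, in polynomial time, into $d$ perfect matchings.

## III. Redundancy Assignment for Regression Data

### A. Expected loss and its threshold

Define

$$L_{\mathbf x}(\mathbf p)=\mathbb E_Z\Big|\sum_iw_is_i(\mathbf x)Z_i(\mathbf p)\Big|,\qquad L(\mathbf p)=\mathbb E_{\mathbf x}L_{\mathbf x}(\mathbf p).$$

Model $M_1$ is the following problem over integer vectors $\mathbf r$:

$$\min_{\mathbf r}\ L(f(r_1),\dots,f(r_W))\qquad\text{such that}\quad\sum_ir_i=N,\quad r_i\ge1 .$$

We write $\mathrm{OPT}$ for its optimal value. The input consists of rational coefficients, a prior given as a list of points with rational probabilities, and the codeword length $N\ge W$ in unary. Section IV treats priors that can only be sampled.

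If $p\le1/2$, then $(1-p)|u|+p|u+w|\ge p|w|$ for all real $u,w$. Conditioning on all bits but one, we obtain

$$\max_iw_ip_i\le L_{\mathbf x}(\mathbf p)\le\sum_iw_ip_i\qquad\text{for }\mathbf p\in[0,1/2]^W. \tag{1}$$

The surrogate $M_2$ of [1] minimizes the right side of (1). It ignores cancellation, which can be expensive.

**Example 1** *Let $n\ge4$ be even. Take $n$ one-bit features with coefficient $1+1/n$ and $n$ with coefficient $-1$. Let $\mathbf x=\mathbf 0$ and $N=4n$. The gains*

$$f(2k-1)-f(2k+1)=\tbinom{2k-1}{k}(\epsilon(1-\epsilon))^k(1-2\epsilon)$$

*decrease in $k$, and the second is at most $3/4$ of the first. Hence $M_2$ stores each feature of the first group three times. For fixed $\epsilon$, the resulting error has mean of magnitude $\Omega(n)$. Storing half of each group three times gives mean $O(1)$ and variance $O(n)$. Thus $M_2$ is off by a factor $\Omega(\sqrt W)$.*

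Our main result gives the best factor that an efficient method can guarantee, unless $\mathrm P=\mathrm{NP}$.

**Theorem 1** *Fix a rational $\epsilon\in(0,1/2)$ and let $\rho=(1-\epsilon)^{-1/2}$.*

*(a) For every constant $c\in[1,\rho)$, it is NP-hard to approximate $M_1$ within a factor $c$. This holds even if all features have one bit, the coefficients take two polynomially bounded positive integer values, and the prior is the empirical distribution of a data set.*

*(b) For every constant $c>\rho$, a deterministic polynomial-time algorithm finds a feasible assignment for $M_1$ with loss at most $c\cdot\mathrm{OPT}$.*

The model $M_1'$ of [1] adds ordering constraints among the bits of each feature. These are vacuous for one-bit features, so part (a) also covers $M_1'$.

### B. $M_1$ hardness

We first allow arbitrary error probabilities and add an offset to the error. Given a distribution on pairs $(\mathbf s,b)\in\{\pm1\}^I\times\mathbb Z$, let

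$$J(\mathbf p)=\mathbb E\Big|\sum_{i\in I}s_iZ_i(\mathbf p)-\epsilon b\Big|.$$

Afterwards we produce the offset with extra features.

Fix $\delta\le1/10$ with $1/\delta$ an integer, and set

$$D=\frac4{\epsilon\delta^3},\qquad\gamma=\frac{\delta^2\epsilon}{D^2}.$$

Let $T$ be a sufficiently large integer depending only on $\epsilon$ and $\delta$. Take an instance from Fact 4 with $n$ sufficiently large and divisible by $2T$. Put $I=V\times\Sigma$, and draw $(\mathbf s,b)$ from the following mixture.

1. With probability $\delta$, let all signs be $+1$ and let $b=n$.
2. With probability $\delta$, draw 4-wise independent signs $\xi_v$. Let $s_{v,\ell}=\xi_v$ and $b=\sum_v\xi_v$.
3. With probability $1-2\delta$, choose one of the $d$ matchings uniformly, and split it in a fixed way into $T$ blocks of equal size. Draw signs $\xi_{e,c}$ for its edges $e$ and for $c\in\Sigma$. These are 4-wise independent within each block, and different blocks are independent. For $e=(u,v)$ in the matching, let $s_{u,\ell}=\xi_{e,\psi_e(\ell)}$ and $s_{v,\ell}=-\xi_{e,\ell}$. Let $b=0$.

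Since $T$ is constant, we can write this distribution in polynomial time as the uniform distribution on a list with repetitions. We always have $|b|\le n$.

**Lemma 1** *If the label cover instance has value $1$, then some $\mathbf p\in\{0,\epsilon\}^I$ satisfies*

$$J(\mathbf p)\le\sqrt{2\epsilon(1-\epsilon)n/\pi}+1 .$$

*If its value is at most $\gamma$, then every $\mathbf p\in[0,1]^I$ satisfies*

$$J(\mathbf p)\ge(1-8\delta)\sqrt{2\epsilon n/\pi}.$$

*Proof:* Given a labeling $\ell$ that satisfies all edges, set $p_{v,\ell(v)}=\epsilon$ and set all other entries to zero. In all three cases, $\sum_vs_{v,\ell(v)}=b$. Given $(\mathbf s,b)$, the error is therefore a sum of $n$ independent centered variables, each bounded by $1$ and of variance $\epsilon(1-\epsilon)$. Fact 1 gives the first claim.

Now suppose the value is at most $\gamma$. We may assume $J(\mathbf p)\le\sqrt n$.

*Step 1: the noise is spread over the vertices.* Call $m_v=\sum_\ell p_{v,\ell}$ the mass of $v$. Apply Jensen's inequality to cases 1 and 2, and Fact 2 to case 2. This gives

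$$\Big|\sum_vm_v-\epsilon n\Big|\le\frac{\sqrt n}\delta,\qquad\Big(\sum_v(m_v-\epsilon)^2\Big)^{1/2}\le\frac{\sqrt{3n}}\delta .$$

Hence $\sum_vm_v\ge(1-\delta)\epsilon n$ for large $n$, and $\sum_vm_v^2\le4n/\delta^2$.

Call a vertex *heavy* if $m_v>D$, and call an edge *light* if neither endpoint is heavy. The heavy vertices have total mass at most $4n/(\delta^2D)=\delta\epsilon n$. In any perfect matching, their non-heavy partners have no larger total mass. Every one of the matchings $\mathcal M$ thus satisfies

$$\sum_{(u,v)\in\mathcal M\text{ light}}(m_u+m_v)\ge(1-3\delta)\epsilon n. \tag{2}$$

*Step 2: little cancellation occurs.* For $e=(u,v)$, let $o_e=\sum_\ell p_{u,\ell}\,p_{v,\psi_e(\ell)}$. Label the vertices independently, so that each non-heavy $v$ receives label $\ell$ with probability at least $p_{v,\ell}/D$. A light edge is then satisfied with probability at least $o_e/D^2$. Therefore $\sum_{e\text{ light}}o_e\le\gamma D^2dn/2$. By Markov's inequality, at least a $1-\delta$ fraction of the matchings satisfy

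$$\sum_{e\in\mathcal M\text{ light}}2o_e\le\delta\epsilon n. \tag{3}$$

Condition on case 3 and on such a matching. The error is $\sum_{t=1}^TS_t$, where

$$S_t=\sum_{e\text{ in block }t}\ \sum_c\xi_{e,c}Y_{e,c},\qquad Y_{e,c}=\sum_{\ell:\psi_e(\ell)=c}Z_{u,\ell}-Z_{v,c}.$$

The $S_t$ are independent and centered. The variance $\sigma_t^2$ of $S_t$ is the sum of $\mathbb EY_{e,c}^2$ over its block. Since $k^2\ge k$ for integers $k$, expanding the square gives

$$\sum_c\mathbb EY_{e,c}^2\ge m_u+m_v-2o_e .$$

Let $\tau_t^2=\min\{\sigma_t^2,Dn/T\}$. A block has $n/(2T)$ edges, so both terms in this minimum are at least the sum of $m_u+m_v-2o_e$ over its light edges. By (2) and (3),

$$\tau^2:=\sum_t\tau_t^2\ge(1-4\delta)\epsilon n. \tag{4}$$

*Step 3: from variance to loss.* Write $S_t=\mu+X$, where $\mu=\sum\xi_{e,c}\mathbb EY_{e,c}$. Fact 2 gives $\mathbb E\mu^4\le3\sigma_t^4$. Given the signs, $X=\sum s_i(Z_i-p_i)$ is a sum of independent centered terms bounded by $1$. Its conditional variance does not depend on the signs and is at most $\sigma_t^2$. Thus $\mathbb EX^4\le3\sigma_t^4+\sigma_t^2$, and $\|S_t\|_4\le3(\sigma_t+1)$.

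Put $S_t'=(\tau_t/\sigma_t)S_t$, with $S_t'=0$ if $\sigma_t=0$. Then $\|S'_t\|_4\le3(\tau_t+1)\le6\sqrt{Dn/T}$. Facts 3 and 1, together with (4), yield

$$\mathbb E\Big|\sum_tS_t\Big|\ge\mathbb E\Big|\sum_tS_t'\Big|\ge\sqrt{\frac2\pi}\,\tau-\frac{216(Dn)^{3/2}}{\tau^2\sqrt T}\ge(1-5\delta)\sqrt{\frac{2\epsilon n}\pi}.$$

The last inequality holds for a large constant $T$, because the subtracted term is at most $432D^{3/2}\sqrt n/(\epsilon\sqrt T)$. The event on which we conditioned has probability at least $1-3\delta$, which proves the second claim. ■

*Proof of Theorem 1(a):* Choose an integer $R=O(\log|I|)$ with $|I|f(R)\le1$, and let $Q=R|I|$. Create a one-bit feature with coefficient $1$ for each $i\in I$. Add $2nQ$ one-bit *padding* features with coefficient $1/(2Q)$. Set $N=W+Q$.

Each pair $(\mathbf s,b)$ in the list becomes a data point. Feature $i\in I$ is $0$ if $s_i=1$, and is $1$ otherwise. Exactly $Q(n+b)$ of the padding features are $1$.

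If every padding bit is stored once, the padding contributes an error with mean $-\epsilon b$. A feasible assignment stores at most $Q$ padding bits more than once, which moves this mean by at most $1/4$. The variance of the padding error is at most $n/(8Q)\le1/8$. The loss of every feasible assignment is therefore within $1$ of $J(\mathbf p)$, where $p_i=f(r_i)$ for $i\in I$.

Suppose the label cover instance has value $1$, and take $\mathbf p$ from Lemma 1. Set $r_i=1$ where $p_i=\epsilon$ and $r_i=R$ where $p_i=0$. Give the rest of the budget to the padding. Replacing each probability $0$ by $f(R)$ changes $J$ by at most $1$, so

$$\mathrm{OPT}\le\sqrt{2\epsilon(1-\epsilon)n/\pi}+3 .$$

If instead the value is at most $\gamma$, then

$$\mathrm{OPT}\ge(1-8\delta)\sqrt{2\epsilon n/\pi}-1.$$

The ratio of these bounds tends to $(1-8\delta)\rho$, which exceeds $c$ for small $\delta$.

Multiplying the coefficients by $2Q$ makes them $2Q$ and $1$. The loss of a given assignment can then be computed exactly in polynomial time by convolution. The gap therefore applies both to estimating $\mathrm{OPT}$ and to finding an assignment. ■

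### C. $M_1$ approximation

The algorithm guesses a constant amount of information about an optimal assignment, solves a linear program, and rounds the solution. We begin with a limit on the noise that cancellation can hide.

**Lemma 2** *If $\mathbf p\in[0,1/2]^W$ and $L(\mathbf p)\le1$, then*

$$\sum_ip_i\min\{w_i,w_i^2\}\le20. \tag{5}$$

*Proof:* Ignore bits with $w_i=0$, and fix $\mathbf x$ with $L_{\mathbf x}(\mathbf p)\le1$. The difference of two independent copies of the error has expected absolute value at most $2$. It has the law of $\sum_iw_i\xi_iY_i$, with independent signs $\xi_i$ and independent Bernoulli variables $Y_i$ of mean $2p_i(1-p_i)\ge p_i$. By Fact 2, the variable $X=(\sum_iw_i^2Z_i)^{1/2}$ therefore has mean at most $2\sqrt3<4$.

Let $X_i$ be defined like $X$, with term $i$ omitted. Since $X\le w_i+X_i$, we have $X\ge\sum_iZ_iw_i^2/(w_i+X_i)$. Independence and Jensen's inequality give

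$$4\ge\sum_i\frac{p_iw_i^2}{w_i+4}\ge\frac15\sum_ip_i\min\{w_i,w_i^2\}.\qquad■$$

Fix $\delta\le1/100$ with $1/\delta$ an integer, and put $\eta=\delta^3$ and $\theta=\delta^{13}$. In this subsection, the constants in $O(\delta)$ are absolute. Let $\mathbf r^*$ be optimal and let $p_i^*=f(r_i^*)$. We assume that some influence is nonzero. To *guess* a quantity means to try all of its possible values.

*Scaling.* By (1), one of the numbers $2^jw_if(r)$, with $r\le N$ and $0\le j\le\log_2W+2$, lies in $[2\,\mathrm{OPT},4\,\mathrm{OPT}]$. Guess this number $\Lambda$. Divide the influences by $\Lambda$ and round them down to multiples of $\delta/W$. The rounding changes every scaled loss by at most $\delta$. From now on, $w_i$ and $L$ refer to the new influences. Then

$$L(\mathbf p^*)\le\mathrm{OPT}/\Lambda+\delta\le1, \tag{6}$$

so $\mathbf p^*$ satisfies (5).

*Pinned bits.* Let $P=\{i:w_ip_i^*>\theta\}$. Each such bit contributes more than $\theta^2$ to (5), so $|P|\le20/\theta^2$. Guess $P$ and the values $r_i^*$ on $P$. The allowed lengths are

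$$R_i=\{r_i^*\}\ \ (i\in P),\qquad R_i=\{1\le r\le N:w_if(r)\le\theta\}\ \ (i\notin P).$$

*Classes.* Define the small, medium, and large bits by

$$A=\{i\notin P:w_i\le\eta\},\quad B=\{i\notin P:\eta<w_i\le1/\delta\},\quad H=\{i:w_i>1/\delta\}.$$

Together with $P\setminus H$, these sets partition the bits. Let

$$S_0=\sum_{i\notin H}w_is_iZ_i(\mathbf p),\qquad L_0(\mathbf p)=\mathbb E|S_0|,\qquad h(\mathbf p)=\sum_{i\in H}w_ip_i .$$

The triangle inequality gives $L\le L_0+h$.

This bound is nearly tight at $\mathbf p^*$. By (5), $\nu=\sum_{i\in H}p_i^*\le20\delta$. With probability at least $1-\nu$, no bit of $H$ fails. With probability at least $p_i^*(1-\nu)$, bit $i$ is the only bit of $H$ that fails, and the conditional loss is then at least $w_i-L_0$. Thus $L\ge(1-\nu)(L_0+h-\nu L_0)\ge(1-\nu)^2(L_0+h)$ at $\mathbf p^*$, and

$$L_0(\mathbf p^*)+h(\mathbf p^*)\le L(\mathbf p^*)+O(\delta). \tag{7}$$

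To handle the medium bits, define

$$\lambda^{\pm}_{\mathbf x,t}(\mathbf p)=\sum_{i\in B:\ s_i(\mathbf x)=\pm1,\ w_i>t}p_i,\qquad\Delta(\mathbf p,\mathbf q)=\mathbb E_{\mathbf x}\sum_\pm\int_0^{1/\delta}\big|\lambda^\pm_{\mathbf x,t}(\mathbf p)-\lambda^\pm_{\mathbf x,t}(\mathbf q)\big|\,dt .$$

**Lemma 3** *For each $\mathbf x$, the sums $\sum_{i\in B}w_is_iZ_i(\mathbf p)$ and $\sum_{i\in B}w_is_iZ_i(\mathbf q)$ can be coupled so that their expected absolute difference, averaged over $\mathbf x$, is at most*

$$\Delta(\mathbf p,\mathbf q)+\sum_{i\in B}w_i(p_i^2+q_i^2).$$

*Proof:* Under the monotone coupling, Bernoulli and Poisson variables of mean $p$ have expected absolute difference $2(p-1+e^{-p})\le p^2$. Replacing all Bernoulli variables by Poisson variables thus costs at most the second term.

Fix $\mathbf x$ and a sign. Let $\Pi$ be the counting function of a Poisson process of rate one. Sort the bits of that sign by decreasing influence, and assign to them the increments of $\Pi$ on consecutive intervals of lengths $p_i$. Their weighted sum is $\int_0^{1/\delta}\Pi(\lambda^\pm_{\mathbf x,t}(\mathbf p))\,dt$. Use the same process for $\mathbf q$, and independent processes for the two signs. The claim follows from $\mathbb E|\Pi(u)-\Pi(u')|=|u-u'|$. ■

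*The relaxation.* Guess the integer

$$m=\Big\lceil\eta^{-2}\sum_{i\in A}w_i^2p_i^*\Big\rceil\le20/\eta^2.$$

Let $\Xi_m$ be a sum of $m$ independent unbiased signs. Also guess a *sparse vector* $\mathbf q$, meaning a vector indexed by $B$ with $q_i\in\{0,\theta/w_i\}$ and at most $20\delta^{-17}$ nonzero entries.

A *fractional assignment* $\mathbf y$ consists of a probability distribution $(y_{ir})_{r\in R_i}$ for each bit. Its error probabilities are $p_i=\sum_ry_{ir}f(r)$. We call it *feasible* if it satisfies (5) and

$$\sum_{i,r}r\,y_{ir}\le N,\qquad\sum_{i\in A}w_i^2p_i\le m\eta^2. \tag{8}$$

Over feasible $\mathbf y$, we minimize

$$U(\mathbf p)=\mathbb E\Big|\sum_{i\in A}w_is_ip_i+\eta\,\Xi_m+\sum_{i\in P\setminus H}w_is_iZ_i(\mathbf p^*)+\sum_{i\in B}w_is_iZ_i(\mathbf q)\Big|+\Delta(\mathbf p,\mathbf q)+h(\mathbf p).$$

For each $\mathbf x$, the expectation has a constant number of outcomes, whose probabilities do not depend on $\mathbf y$. The integrand of $\Delta$ is piecewise constant in $t$. Hence $U$ is a nonnegative combination of polynomially many absolute values of affine functions, and minimizing it is a linear program.

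**Lemma 4** *Suppose that $\Lambda$, the pinned bits, and $m$ are guessed correctly.*

*(i) For every sparse $\mathbf q$ and feasible $\mathbf y$, we have $L_0(\mathbf p)+h(\mathbf p)\le U(\mathbf p)+O(\delta)$.*

*(ii) For some sparse $\mathbf q$, the linear program has value at most $\rho L(\mathbf p^*)+O(\delta)$.*

*Proof:* (i) By (5), $\sum_{B}w_ip_i\le20/\eta$. Also $p_i\le\theta/\eta$ on $B$. Therefore

$$\sum_{i\in B}w_i(p_i^2+q_i^2)\le20\theta/\eta^2+20\delta^{-17}\theta^2/\eta=O(\delta).$$

By Lemma 3, replacing $\mathbf p$ by $\mathbf q$ on $B$ changes $L_0$ by at most $\Delta(\mathbf p,\mathbf q)+O(\delta)$.

Now condition on $\mathbf x$ and on the errors outside $A$. The sum $\sum_Aw_is_i(Z_i-p_i)$ has terms bounded by $\eta$, and its variance is at most $m\eta^2$ by (8). By Fact 1, replacing it with a normal variable of the same variance costs at most $\eta$. Raising that variance to $m\eta^2$ cannot decrease the expected absolute value, by Jensen's inequality. Replacing the result with $\eta\,\Xi_m$ costs at most another $\eta$. We arrive at the first term of $U$.

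(ii) The assignment $\mathbf r^*$ is feasible, so it suffices to bound $U(\mathbf p^*)$. Choose the $q_i$ independently, with $q_i=\theta/w_i$ with probability $w_ip_i^*/\theta\le1$ and $q_i=0$ otherwise. Then $\mathbb Eq_i=p_i^*$, and

$$\mathbb E|\mathrm{supp}\,\mathbf q|\le\frac{20}{\eta\theta}=20\delta^{-16},\qquad\sum_{i\in B}\mathrm{Var}\,q_i\le\sum_{i\in B}\frac{\theta p_i^*}{w_i}\le\frac{20\theta}{\eta^3}=20\delta^4 .$$

So $\mathbf q$ is sparse with probability at least $1-\delta$. By Cauchy–Schwarz, $\mathbb E_{\mathbf q}\Delta(\mathbf p^*,\mathbf q)\le(2/\delta)\sqrt{20\delta^4}=O(\delta)$.

Averaged over $\mathbf q$, the $Z_i(\mathbf q)$ are independent Bernoulli variables with means $p_i^*$. The first term of $U(\mathbf p^*)$ thus has average $\mathbb E|Y+\eta\,\Xi_m|$, where

$$Y=\sum_{i\in A}w_is_ip_i^*+\sum_{i\notin A\cup H}w_is_iZ_i(\mathbf p^*).$$

Let $\sigma^2=\sum_Aw_i^2p_i^*(1-p_i^*)$. Since $p_i^*\le\epsilon$, we have $m\eta^2\le\rho^2\sigma^2+\eta^2$, so $\eta\sqrt m\le\rho\sigma+\eta$. The function $u\mapsto\mathbb E|u+\sigma G|$ is even and convex, and hence

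$$\mathbb E|u+\rho\sigma G|=\rho\,\mathbb E|u/\rho+\sigma G|\le\rho\,\mathbb E|u+\sigma G| .$$

Using Fact 1 in the first and last steps,

$$\mathbb E|Y+\eta\,\Xi_m|\le\mathbb E|Y+\rho\sigma G|+2\eta\le\rho\,\mathbb E|Y+\sigma G|+2\eta\le\rho L_0(\mathbf p^*)+4\eta .$$

With (7), this gives $\mathbb E_{\mathbf q}U(\mathbf p^*)\le\rho L(\mathbf p^*)+O(\delta)$. Since $U\ge0$, conditioning on sparsity increases this average by a factor of at most $1/(1-\delta)$. ■

It remains to round $\mathbf y$ while meeting the budget exactly. We first smooth the loss. Let $g(t)=\mathbb E|t+\delta\zeta|$, where $\zeta$ has density $(1-|z|)_+$. The function $g$ is 1-Lipschitz and piecewise cubic with rational coefficients, and

$$|t|\le g(t)\le|t|+\delta,\qquad g''(t)=\frac2\delta\Big(1-\frac{|t|}\delta\Big)_+ .$$

Define $F(\mathbf p)=\mathbb Eg(S_0)+h(\mathbf p)$. Then

$$L\le F\le L_0+h+\delta. \tag{9}$$

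The function $F$ is affine in each $p_i$, with slope at most $w_i$ in absolute value. It can be evaluated exactly in polynomial time by convolution, because $S_0$ is a multiple of $\delta/W$ in $[-W/\delta,W/\delta]$.

**Lemma 5** *Suppose the pinned bits are guessed correctly. From a feasible $\mathbf y$ with error probabilities $\mathbf p$, one can compute in polynomial time an assignment $\mathbf r$ with $r_i\ge1$, $\sum_ir_i=N$, and $F(f(\mathbf r))\le F(\mathbf p)+O(\delta)$.*

*Proof:* Set $\kappa_i=3\delta$ on $A$, $\kappa_i=1/\delta$ on $B$, and $\kappa_i=0$ elsewhere. Take any $k=\delta^{-2}+1$ bits from one of the classes $A$, $B$, $H$. We claim that, at any $\mathbf p$, two of them satisfy

$$\partial_i\partial_jF\ge-2\kappa_iw_iw_j. \tag{10}$$

In $H$ the mixed derivatives vanish. For distinct $i,j\notin H$, let $S_{ij}$ be $S_0$ with terms $i$ and $j$ removed. Then

$$\partial_i\partial_jF=w_iw_j\,\mathbb E\Big[s_is_j\int_0^1\!\!\int_0^1g''(S_{ij}+uw_is_i+vw_js_j)\,du\,dv\Big].$$

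Since $0\le g''\le2/\delta$, every pair in $B$ satisfies (10).

For $i,j\in A$, the argument of $g''$ is within $2\eta$ of $S_0$. As $g''$ is $(2/\delta^2)$-Lipschitz,

$$\partial_i\partial_jF\ge w_iw_j\big(\mathbb E[s_is_jg''(S_0)]-4\delta\big).$$

Summing over the $k$ chosen bits,

$$0\le\mathbb E\Big[\Big(\sum_is_i\Big)^2g''(S_0)\Big]\le\frac{2k}\delta+\sum_{i\ne j}\mathbb E[s_is_jg''(S_0)].$$

Some pair thus has $\mathbb E[s_is_jg''(S_0)]\ge-2/(\delta(k-1))=-2\delta$. This proves the claim.

Now consider the potential

$$\Phi(\mathbf y)=F(\mathbf p)+\sum_i\kappa_iw_i^2\Big(\sum_ry_{ir}f(r)^2-p_i^2\Big).$$

The added terms are nonnegative. Initially, by (5) and the definition of $R_i$, their sum is at most

$$3\delta\sum_{i\in A}w_i^2p_i+\frac\theta\delta\sum_{i\in B}w_ip_i\le60\delta+\frac{20\theta}{\delta\eta}=O(\delta).$$

From here on we maintain the budget constraint, but no longer need (5) or the second constraint in (8).

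Call a bit *fractional* if its distribution has at least two support points. While some class has $k$ fractional bits, find a pair $i,j$ among them that satisfies (10). Each mixed derivative can be computed from four values of $F$.

Choose $r<r'$ in the support of bit $i$, and move probability $t/(r'-r)$ from $r$ to $r'$. Make the corresponding move for bit $j$, with $-t$ in place of $t$. The budget used does not change. The probabilities $p_i$ and $p_j$ change by $-\beta_it$ and $\beta_jt$, where $\beta_i,\beta_j\ge0$ because $f$ is nonincreasing. Along this line $\Phi$ is a quadratic polynomial, and its coefficient of $t^2$ is

$$-\beta_i\beta_j\,\partial_i\partial_jF-\kappa_i(w_i^2\beta_i^2+w_j^2\beta_j^2)\le-\kappa_i(w_i\beta_i-w_j\beta_j)^2\le0 .$$

The values of $t$ that keep $\mathbf y\ge0$ form a bounded interval around zero. By concavity, one endpoint does not increase $\Phi$, and we move there.

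Each move shrinks the support of $\mathbf y$, so there are at most $WN$ moves. Each move multiplies a common denominator of the entries by at most $N$, so all numbers keep polynomial length.

At the end, at most $3\delta^{-2}$ bits are fractional, and none of them is pinned. Give each the shortest length in its support. This uses no additional budget and changes $F$ by at most $\theta$ per bit. Finally, give all unused budget to one unpinned bit, which changes $F$ by at most $\theta$. If all bits are pinned, no budget is unused. ■

*Proof of Theorem 1(b):* For each guess, solve the linear program and round its solution. Discard any guess that does not yield a feasible assignment for $M_1$. There are $(2WN)^{O(\delta^{-26})}$ guesses, so the total time is polynomial for fixed $\delta$.

Give each resulting assignment the score $\Lambda\,(F(f(\mathbf r))+\delta)$, and return one with the lowest score. By (9), every score is an upper bound on the loss in the original instance, whether or not the guess was correct. For the correct guess, (6), (9), and Lemmas 4 and 5 bound the score by

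$$\Lambda\big(\rho L(\mathbf p^*)+O(\delta)\big)\le\rho\,\mathrm{OPT}+O(\delta)\Lambda\le(\rho+O(\delta))\,\mathrm{OPT}.$$

For small $\delta$, this is at most $c\cdot\mathrm{OPT}$. ■

### D. $\hat M_1$ hardness

In $\hat M_1$ we allow $r_i=0$, and an unstored bit is read as a fixed constant $\alpha$. The reduction in [1] separates zero loss from positive loss on a noiseless channel. On a noisy channel, every stored bit of nonzero influence forces a positive loss. Nevertheless, a nearly exponential gap remains.

**Theorem 2** *Fix rationals $\epsilon\in(0,1/2)$ and $\alpha$, and let $\delta\in(0,1)$. It is NP-hard to approximate $\hat M_1$ within a factor $2^{(W+N)^{1-\delta}}$, even with one-bit features and polynomially bounded integer coefficients. On the other hand, a factor $W2^{O(N)}$ is achievable in polynomial time.*

*Proof:* We reduce from exact cover by 3-sets [17]. Given $n>k$ triples in a universe of size $3k$, this NP-complete problem asks whether $k$ of the triples partition the universe.

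Let $R=n^C$ for a large integer constant $C$. Set $N=(n-k)R$ and $Q=\lceil4N(1+|\alpha|)\rceil$. Create a feature with coefficient $1$ for each triple, and $kQ$ padding features with coefficient $-1/Q$. Then $W+N=O(n^{C+2})$.

The prior is uniform on $3k+2$ points: the all-zero point, the all-one point, and one point for each element $j$. In the point for $j$, the features equal to $1$ are the triples containing $j$ and exactly $Q$ padding features.

Suppose that all the padding and a set $\mathcal D$ of triples are unstored, and that the other triples are decoded correctly. The errors at the three kinds of points are

$$\alpha(|\mathcal D|-k),\qquad(\alpha-1)(|\mathcal D|-k),\qquad\alpha(|\mathcal D|-k)+1-\deg_{\mathcal D}(j),$$

where $\deg_{\mathcal D}(j)$ counts the triples of $\mathcal D$ that contain $j$. All of these vanish if $\mathcal D$ is an exact cover. Otherwise, one has magnitude at least $1/2$.

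If an exact cover exists, store each of the other triples $R$ times. The loss is at most $nf(R)=2^{-\Omega(n^C)}$.

If no exact cover exists, consider any assignment. With probability at least $2^{-n}$, all stored triples are decoded correctly. At most $N$ padding bits are stored, and they change the errors above by at most $N(1+|\alpha|)/Q\le1/4$. The loss is therefore at least $2^{-n}/(4(3k+2))$.

Choosing $C\ge2$ with $(C+2)(1-\delta)<C$ gives the stated gap for large $n$. Multiplying by $Q$ makes the coefficients integers.

For the algorithm, let $N\ge1$, and let $i$ be a bit of largest influence among those stored by an optimal assignment. As in (1), $\mathrm{OPT}\ge w_if(N)\ge w_i\epsilon^N$. Giving the whole budget to bit $i$ affects only the previously stored bits, and so increases the loss by at most $W(1+|\alpha|)w_i$. It suffices to evaluate all $W$ assignments of this form and return the best. ■

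## IV. Other applications and open problems

Some priors, such as the uniform prior considered in [1], are too large to list. Samples are enough to obtain the same ratio.

**Corollary 1** *For every constant $c>\rho$, there is a polynomial-time algorithm that uses only independent samples from the prior and, with probability at least $0.99$, returns an assignment for $M_1$ with loss at most $c\cdot\mathrm{OPT}$.*

*Proof:* By (1), $0\le L_{\mathbf x}(\mathbf p)\le W\,L(\mathbf p)$ for every point and every assignment. Draw $O(\delta^{-2}W^3\log(2N))$ samples. Apply Hoeffding's inequality and a union bound over at most $N^W$ assignments. With probability at least $0.99$, every empirical loss is within a factor $1\pm\delta$ of the true loss. Now apply Theorem 1(b) to the empirical prior, with a ratio between $\rho$ and $c$ and a small $\delta$. ■

The proof of Theorem 1(b) uses only that $f$ is a positive, nonincreasing table of rationals bounded by $\epsilon$. It therefore applies to other ways of buying reliability for independent bits, such as choosing among discrete supply voltages.

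Several questions remain open.

- The exponent in our running time is very large. Can a ratio close to $\rho$ be reached in near-linear time?
- Our algorithm does not enforce the ordering constraints of $M_1'$. Is $\rho$ also achievable, up to an arbitrarily small constant, for that model?
- What is the threshold for the classification objective of [3]?

## V. Conclusion

We showed that the redundancy allocation problem of [1] has approximation threshold exactly $1/\sqrt{1-\epsilon}$ on a BSC with crossover probability $\epsilon$. In particular, it is strongly NP-hard without any compression, yet it can be approximated within $\sqrt2$ at every fixed noise level. Allowing bits to be discarded changes the best achievable ratio from this constant to a nearly exponential one.
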